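\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\Pdim}{\operatorname{Pdim}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\LL}[1]{\|#1\|_{L^2}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of Generalization Guarantees on\\ Data-Driven Tuning of Langevin Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many tasks are needed to learn the regularizer and step size of Langevin Gradient Descent (LGD). For $d$ parameters and $h$ hyperparameters, Goyal, Rongali, Ray and P\'oczos bound the pseudo-dimension of this problem by $\tilde O(dh)$. They conclude that empirical risk minimization over $\tilde O(dh/\epsilon^6)$ regression tasks comes within $\epsilon$ of the Bayes risk. We give a short proof of this theorem, entirely in discrete time. The main observation is that one Gibbs step, which preserves the posterior exactly, is an implicit Langevin step up to a small centred error. We use no earlier result on Langevin algorithms, only textbook Gaussian inequalities, Warren's bound on sign patterns, and uniform convergence. The proof lowers the two bounds to $\tilde O(\sqrt d\,h)$ and $\tilde O(\sqrt d\,h/\epsilon^{7/2})$, and it repairs an undercount in the original pseudo-dimension argument.
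\end{abstract}

\section{Introduction}
A learner with few examples depends heavily on its regularizer, and a natural way to choose one is to test candidates on related tasks. Two questions then arise: whether any choice of hyperparameters is close to the best possible predictor, and how many tasks it takes to find such a choice. \citet{grrp} answer both for Langevin Gradient Descent (LGD). Their main result for regression, Theorem 5.4 of their paper, combines the near-optimality of LGD with an $\tilde O(dh)$ pseudo-dimension bound to show that learned hyperparameters approach the Bayes risk.

In this work, we give a simpler proof of that result. The original proof imports three theorems of \citet{dm19}, on the Wasserstein error, the variance and the tails of the Unadjusted Langevin Algorithm (ULA). We replace all three by a direct argument of about a page.

Formally, LGD receives training data $(X,y)$, a model $f(x;w)$ with $w\in\R^d$, and the gradient $r(w;\theta)$ of a regularizer with $\theta\in\R^h$. Let $\ell(w)$ be the training loss. Starting from $w_0=0$, with independent standard Gaussian vectors $\xi_k$, it computes
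\begin{equation}\label{eq:lgd}
w_{k+1}=w_k-\eta\big(\nabla\ell(w_k)+r(w_k;\theta)\big)+\sqrt{2\eta}\,\xi_k,
\qquad
\hat f_v(x)=\frac1b\sum_{k=B+1}^{B+b}f(x;w_k).
\end{equation}
There are $B$ burn-in steps and $b$ averaging steps. The hyperparameters to be learned are $\phi=(\theta,\sqrt\eta)$.

Section \ref{sec:bckg} lists the classical results we use and states our estimate for ULA, which is proved in Appendix \ref{sec:ula}. Section \ref{sec:setting} fixes notation. Section \ref{sec:lgd} shows that good hyperparameters exist. Section \ref{sec:guarantees} bounds the pseudo-dimension and deduces the main result, Theorem \ref{thm:main}.

\subsection{Summary of Contributions and Technical Novelty}
\begin{enumerate}[leftmargin=*]
\item \textbf{Langevin Averages without a Diffusion.} We compare ULA with the chain that adds Gaussian noise to a posterior sample and then resamples given the noisy copy (Lemma \ref{lem:step}). One scalar recursion then bounds the bias. The variance and tails follow because the output is a Lipschitz function of the Gaussian noise. No stochastic differential equation is involved.
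\item \textbf{Pseudo-Dimension Bounds by a Direct Count.} Theorem \ref{thm:pdim} treats an update as a single piecewise rational map and counts sign patterns. It replaces Theorem 5.1 of \citet{grrp}, whose dependence on the number of branches is false as printed (Appendix \ref{sec:lower}). The correction costs nothing in the main theorem.
\item \textbf{Convergence of the Meta-Learned Algorithm.} Theorem \ref{thm:main} recovers the original bounds on $B$, $b$ and the number of tasks, and improves each of them. For squared loss the excess risk is exactly a mean squared error, so no tail bound for the sampler and no union bound over validation points is needed.
\end{enumerate}

\subsection{Related Work}
Learning hyperparameters from sampled tasks is part of data-driven algorithm design \citep{balcan20}. \citet{bkst22} and \citet{bns23} treat the elastic net, and \citet{lnn26} and \citet{nn26} treat general piecewise polynomial objectives. These bounds concern exact minimizers of the training objective. For LGD we know of no proof other than that of \citet{grrp}, which uses the Goldberg--Jerrum lemma of \citet{biw22}. Our count uses two older ideas: listing all computation paths \citep{gj95}, and refining a partition one layer at a time \citep{bmm98}.

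\citet{dalalyan17} and \citet{dm19} bound the bias of ULA by $O(\sqrt{\eta d})$ through a coupling with the Langevin diffusion. The closest work to our sampling argument is \citet{pw26}, who proved the sharper order $O(\eta\sqrt d)$. That order is the reason for our gain of $\sqrt d$, and it is their result, with a better dependence on the condition number than ours. Their proof tracks the distance from ULA to a stationary diffusion shifted by a corrector, and our recursion has the same form. They construct the corrector by solving a Poisson equation with spectral calculus, and then remove extra smoothness assumptions by approximation. We change the reference process so that the corrector is simply $\eta\nabla U$, and neither step is needed. Our reference process is the proximal sampler \citep{tp18,lst21}, whose analogy with the proximal point method is developed by \citet{ccsw22}. That contraction implies concentration of averages is well known \citep{dgw04,jo10}.

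\section{Background}\label{sec:bckg}
We write $\|\cdot\|$ for the Euclidean norm and $\LL{Z}=(\E\|Z\|^2)^{1/2}$. Logarithms inside $O(\cdot)$ are taken to be at least $1$, and $\tilde O$ hides logarithmic factors.

\subsection{Concentration Inequalities and Uniform Convergence}
\begin{theorem}[Gaussian inequalities]\label{thm:gauss}
Let $\xi$ be a standard Gaussian vector.
\begin{enumerate}[label=(\alph*)]
\item If $F$ is $M$-Lipschitz, then $\var F(\xi)\le M^2$ and $\Pr(|F(\xi)-\E F(\xi)|\ge t)\le 2e^{-t^2/(2M^2)}$.
\item If $u$ has density proportional to $e^{-V}$, where $V$ is strongly convex with Lipschitz gradient, then $u$ and $\xi$ can be coupled so that $\LL{u-\xi}\le\LL{\nabla V(u)-u}$.
\end{enumerate}
\end{theorem}
Part (a) is in \citet[Theorems 3.20 and 5.6]{blm13}. Part (b) is the transport inequality $W_2^2\le2\,\mathrm{KL}$ of \citet{talagrand96}, followed by the logarithmic Sobolev inequality $2\,\mathrm{KL}\le\E\|\nabla V(u)-u\|^2$ of \citet{gross75}, both relative to the standard Gaussian.

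The pseudo-dimension $\Pdim(\mcG)$ of a class of real functions is the largest $T$ for which there are points $z_1,\dots,z_T$ and thresholds $\tau_1,\dots,\tau_T$ such that the comparisons $g(z_t)\ge\tau_t$ have all $2^T$ outcomes as $g$ ranges over $\mcG$. Such points are said to be shattered.

\begin{theorem}[\citealp{lls01}]\label{thm:uc}
Let $\mcG$ take values in $[0,C]$ and satisfy the usual measurability conditions. Then $T=O\big(\frac{C^2}{\epsilon^2}(\Pdim(\mcG)+\log\frac1\delta)\big)$ i.i.d.\ samples ensure, with probability at least $1-\delta$, that every $g\in\mcG$ has empirical mean within $\epsilon$ of its expectation.
\end{theorem}

\subsection{Goldberg--Jerrum Framework}
\begin{theorem}[\citealp{warren68}; in this form, \citealp{gj95}]\label{thm:warren}
A list of $m\ge p$ polynomials on $\R^p$, each of degree at most $D\ge1$, takes at most $(8eDm/p)^p$ sign vectors in $\{-,0,+\}^m$.
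\end{theorem}

\begin{definition}
A map $F$ into $\R^q$ is \textbf{$(\Delta,\Lambda)$-rational} if there are at most $\Lambda$ polynomials of degree at most $\Delta$, called \textbf{tests}, with the following property. On each \textbf{cell}, meaning a nonempty set obtained by prescribing the signs of all tests, $F=P/Q$. Here the entries of $P$ and the scalar $Q$ are polynomials of degree at most $\Delta$, and $Q$ does not vanish on the cell.
\end{definition}

A GJ algorithm is a program that uses $+,-,\times,\div$ and branches on comparisons with zero. Its degree $\Delta$ bounds the degrees of the numerators and denominators it computes. Its predicate complexity $\Lambda$ is the number of distinct rational functions on which it branches. If it has $q$ outputs, it computes a $(q\Delta,2\Lambda)$-rational map: use the numerators and denominators of the predicates as tests, and multiply the $q$ output denominators together.

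\subsection{Langevin Algorithms}
Let $U:\R^d\to\R$ be $\alpha$-strongly convex with $\beta$-Lipschitz gradient and minimizer $z^*$, and let $\pi\propto e^{-U}$. From a fixed $w_0$, ULA iterates $w_{k+1}=w_k-\eta\nabla U(w_k)+\sqrt{2\eta}\,\xi_k$. It estimates $\pi(g)=\E_\pi g$ by $\hat\pi(g)=\frac1b\sum_{k=B+1}^{B+b}g(w_k)$. Put $\kappa=\beta/\alpha$ and $\sigma=\sqrt{d/\alpha}$.

\begin{proposition}\label{prop:ula}
Let $0<\eta\le1/\beta$ and let $g$ be $L$-Lipschitz.
\begin{enumerate}[label=(\alph*)]
\item $|\E\hat\pi(g)-\pi(g)|\le L\big(e^{-\alpha\eta B/2}(\|w_0-z^*\|+2\sigma)+4\kappa\beta\sigma\eta\big)$.
\item As a function of $(\xi_0,\dots,\xi_{B+b-1})$, the average $\hat\pi(g)$ is Lipschitz with constant $\frac L\alpha\sqrt{2/(b\eta)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{sec:ula}.
\end{proof}

\section{Problem Setting and Notation}\label{sec:setting}
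A task $P=(X,y,X_v,y_v)$, drawn from a distribution $\mcD$, has $n$ training examples and $n_v$ validation examples. The validation loss of LGD with hyperparameters $\phi$ and noise $\xi$ is
\[
l_v(\phi,\xi,P)=\frac1{n_v}\sum_{i=1}^{n_v}l\big(y_v^{(i)},\hat f_v(X_v^{(i)})\big),
\]
and its risk is $l_v(\phi)=\E_{\xi,P}\,l_v(\phi,\xi,P)$. Let $\mcL_v$ be the class of functions $l_v(\phi,\cdot,\cdot)$, over all $\theta\in\R^h$ and $\eta>0$. Given $T$ independent pairs $(\xi^t,P^t)$, the hyperparameters $\phi_{ERM}$ minimize $\sum_t l_v(\phi,\xi^t,P^t)$. The Bayes risk $l_v^{opt}$ is the least risk of any predictor that sees $(X,y,X_v)$.

Except in Theorem \ref{thm:pdim}, which allows general losses, $l(y,y')=(y-y')^2$ and $\ell(w)=\frac12\|y-f(X;w)\|^2$. The factor $\frac12$ makes $\ell$ the Gaussian negative log-likelihood, as in the proofs of \citet{grrp}.

\section{Langevin Gradient Descent}\label{sec:lgd}
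When $r$ matches the prior, LGD runs ULA on the posterior. The following assumptions make this precise.

\begin{assumption}\label{ass:model}
The ground truth $w^*\sim\mcD_W$ is independent of $(X,X_v)$. Given these, $y\sim\mcN(f(X;w^*),I_n)$, and $\E[y_v\mid w^*,X,y,X_v]=f(X_v;w^*)$. Some $\theta^p$ satisfies $r(\cdot\,;\theta^p)=-\nabla\log\mcD_W$.
\end{assumption}
\begin{assumption}\label{ass:convex}
For every training input $X$ and every $y\in\R^n$, the loss $\ell$ is convex, and $U=\ell-\log\mcD_W$ is $\alpha$-strongly convex with $\beta$-Lipschitz gradient.
\end{assumption}
\begin{assumption}\label{ass:lip}
For every input $x$, the function $f(x;\cdot)$ is $L$-Lipschitz.
\end{assumption}

Assumption \ref{ass:convex} is what \citet{grrp} obtain from a smooth convex loss and a smooth strongly convex regularizer. Every $y\in\R^n$ occurs because the training noise is Gaussian. As in their paper, implied constants may depend on $\alpha$ and $\beta$. Let $w_{min}$ be the minimizer of $U$. It varies with the task, so we measure the initial distance by
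\[
R^2=d+\E\|w_0-w_{min}\|^2 .
\]

\begin{theorem}\label{thm:approx}
Under Assumptions \ref{ass:model}--\ref{ass:lip}, the Bayes optimal prediction is $\hat f_v^{opt}(x)=\E[f(x;w^*)\mid X,y]$. For $0<\eta\le1/\beta$ and $\phi^p=(\theta^p,\sqrt\eta)$,
\[
l_v(\phi^p)-l_v^{opt}=O\Big(L^2\Big(R^2e^{-\alpha\eta B}+\eta^2d+\frac1{b\eta}\Big)\Big).
\]
\end{theorem}
\begin{proof}
Given $(X,y,X_v,\xi)$, the law of $w^*$ is $\pi\propto e^{-U}$, so $y_v^{(i)}$ has mean $\hat f_v^{opt}(X_v^{(i)})$. Hence the risk of any predictor $\hat f_v$ exceeds that of $\hat f_v^{opt}$ by exactly
\[
\frac1{n_v}\sum_i\E\big(\hat f_v(X_v^{(i)})-\hat f_v^{opt}(X_v^{(i)})\big)^2 .
\]
Fix the task and put $g=f(X_v^{(i)};\cdot)$. For LGD with hyperparameters $\phi^p$, the $i$th difference is $\hat\pi(g)-\pi(g)$. Proposition \ref{prop:ula}(a), with $z^*=w_{min}$, bounds its mean. By Proposition \ref{prop:ula}(b) and Theorem \ref{thm:gauss}(a), its variance is at most $2L^2/(\alpha^2b\eta)$. Add the squared mean to the variance and average over tasks.
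\end{proof}

\begin{remark}[On bounds for a single task]
The bounds in expectation and in probability in Theorem 4.3 of \citet{grrp} also follow from Proposition \ref{prop:ula} and Theorem \ref{thm:gauss}(a), because $\eta\sqrt d\le\sqrt{\eta d/\beta}$. We will not need them.
\end{remark}

\section{Generalization Guarantees}\label{sec:guarantees}
We first bound the pseudo-dimension. For a fixed task and noise, the $k$th \emph{update map} sends $(w_k,\phi)$ to $w_{k+1}$ as in \eqref{eq:lgd}.

\begin{theorem}\label{thm:pdim}
Let $N=B+b$. Suppose that all update maps and all functions $f(x;\cdot)$ and $l(y,\cdot)$ are $(\Delta,\Lambda)$-rational, where $\Delta\ge2$ and $\Lambda\ge1$. Let each update map have at most $K$ cells. Then
\begin{align}
\Pdim(\mcL_v)&=O\big(hN\log(K\Delta)+h\log(n_v\Lambda)\big),\label{eq:pdim1}\\
\Pdim(\mcL_v)&=O\big(hN^2\log\Delta+hN\log(n_v\Lambda)\big).\label{eq:pdim2}
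\end{align}
\end{theorem}
\begin{proof}
Suppose $w$ is a vector of polynomials in $\phi$ over a common denominator, all of degree at most $D'$. Substituting it into a ratio of degree $\Delta$ in $(w,\phi)$ and clearing denominators gives degree at most $\Delta(D'+1)$. Thus, once the cells used by the first $k$ updates are specified, $w_k$ has degree less than $(2\Delta)^k$. Degrees at most add under sums. So, once the cells used before it are specified, each test in the computation is a ratio of degree at most
\[
D=n_vN\Delta^2(2\Delta)^N
\]
in $\phi$, and so is the final value $l_v-\tau$ for any threshold $\tau$. The sign of such a ratio is that of its numerator times its denominator, a polynomial of degree at most $2D$.

Let $p=h+1$, and suppose that $T\ge p$ pairs $(\xi^t,P^t)$ are shattered with thresholds $\tau_t$. We partition the set of hyperparameters in $J=4$ rounds. Each round splits every current part by the signs of the following quantities, for all $T$ pairs:
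\begin{enumerate}[itemsep=0pt]
\item the tests of all $N$ updates, along each of the at most $K^N$ sequences of cells;
\item the tests of $f$, at the $n_v$ validation inputs and the $b$ averaged iterates;
\item the tests of $l$, at the $n_v$ predictions;
\item the values $l_v(\phi,\xi^t,P^t)-\tau_t$.
\end{enumerate}
By induction on $k$, the first round determines the cell used by every update. Each later round therefore involves fixed polynomials on each current part. Every split uses at most $TM$ polynomials, where $M=N\Lambda(K^N+n_v)$. The $T$ comparisons are constant on each final part, so Theorem \ref{thm:warren} gives
\[
2^T\le(16eDMT/p)^{Jp}.
\]
For $x=T/(Jp)$ this reads $2^x\le16eDMJx$. Hence $T=O(Jp\log(DMJ))$, which is \eqref{eq:pdim1}.

For \eqref{eq:pdim2}, replace the first round by $N$ rounds, one for each update. The earlier cells are then known on each part, so the same inequality holds with $J=N+3$ and $M=N\Lambda n_v$.
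\end{proof}

Only \eqref{eq:pdim1} is used in the main theorem, which has two further assumptions, both taken from \citet{grrp}.

\begin{assumption}\label{ass:gj}
The functions $r$ and $f$ are computed by GJ algorithms of degree and predicate complexity $O(1)$.
\end{assumption}
\begin{assumption}\label{ass:bound}
The functions in $\mcL_v$ take values in $[0,C]$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:model}--\ref{ass:bound} hold, and let $\epsilon_1>0$, $\delta\in(0,1)$ and $\zeta\ge1$. There are $B=O(\sqrt d\,\zeta\log(R\zeta))$ and $b=O(\sqrt d\,\zeta^3)$ for which
\begin{equation}\label{eq:main-pdim}
\Pdim(\mcL_v)=O\big(\sqrt d\,h\log(d)\,(\zeta^3+\zeta\log R)+h\log n_v\big),
\end{equation}
and $T=O\big(\frac{C^2}{\epsilon_1^2}(\Pdim(\mcL_v)+\log\frac1\delta)\big)$ tasks ensure, with probability at least $1-\delta$, that
\begin{equation}\label{eq:main-risk}
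l_v(\phi_{ERM})-l_v^{opt}\le\epsilon_1+L^2/\zeta^2 .
\end{equation}
In particular, if $\zeta=2\sqrt C L/\epsilon_2$, the excess risk is at most $\epsilon_1+\epsilon_2/2$.
\end{theorem}
\begin{proof}
Put $\eta=c/(\sqrt d\,\zeta)$, $B=\lceil c'\log(2R\zeta)/\eta\rceil$ and $b=\lceil c'\zeta^2/\eta\rceil$. Take $c\le1/\beta$ small and $c'$ large, depending only on $\alpha$ and $\beta$. Theorem \ref{thm:approx} gives $l_v(\phi^p)-l_v^{opt}\le L^2/\zeta^2$.

By Theorem \ref{thm:uc}, with probability at least $1-\delta$ every $\phi$ has empirical loss within $\epsilon_1/2$ of its risk. On this event $l_v(\phi_{ERM})\le l_v(\phi^p)+\epsilon_1$, which proves \eqref{eq:main-risk}. The last claim follows because the excess risk is also at most $C$, and $\min\{C,\epsilon_2^2/(4C)\}\le\epsilon_2/2$.

It remains to prove \eqref{eq:main-pdim}. Let $y$ be $-t$ times the $i$th basis vector. Convexity of $\ell$ says that $tf(X^{(i)};w)+\frac12\|f(X;w)\|^2$ is convex in $w$. Dividing by $|t|$ and letting $t\to\pm\infty$ shows that $f(X^{(i)};\cdot)$ is both convex and concave. It is therefore affine, and so is $\nabla\ell$. The update maps thus need only the $O(1)$ tests of $r$. So \eqref{eq:pdim1} applies with $K,\Lambda=O(1)$ and $\Delta=O(d)$, and it gives \eqref{eq:main-pdim}.
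\end{proof}

Theorem 5.4 of \citet{grrp} takes $\zeta=2\sqrt CL/\epsilon_2$ and asserts excess risk at most $\epsilon_1+\sqrt{n_v}\,\epsilon_2$ with
\begin{gather*}
B=O\big(d\zeta^2\log((d+\|w_0-w_{min}\|^2)\zeta^2)\big),\qquad b=O\big(d\zeta^4\log(2n_v/\delta)\big),\\
T=O\Big(\frac{C^2}{\epsilon_1^2}\,dh\log(d(n+n_v))\big(\zeta^2\log\zeta+\zeta^4\log(2/\delta)\big)\Big).
\end{gather*}
These expressions presuppose $\zeta\ge1$. The initial distance is absent from their $T$ because their proof replaces $\log(d+\|w_0-w_{min}\|^2)$ by $\log d$. Under the same convention, and indeed whenever $\log R=O(\sqrt d)$, our $B$, $b$, $T$ and excess risk all lie within these bounds. Choosing $\zeta=\max\{1,L/\sqrt\epsilon\}$ and $\epsilon_1=\epsilon$ instead gives excess risk $2\epsilon$ from $\tilde O(\sqrt d\,h/\epsilon^{7/2})$ tasks, for fixed $C$ and $L$.

\begin{remark}[On the validation loss]
The original statement takes the validation noise to be Gaussian, which is incompatible with a bounded squared loss. Assumption \ref{ass:model} asks only that this noise be centred, so our hypotheses are weaker and can be met. For example, take inputs $x=(u,s)$ with $\|u\|\le1$, where $s=0$ in training and $s=1$ in validation. Let $f(x;w)=u^\intercal w/(1+s(u^\intercal w)^2)$, $r(w;\theta)=w-\theta$ and $\mcD_W=\mcN(\theta^p,I_d)$, with bounded validation noise.

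The original proof also treats the validation loss as a sum bounded by $C$, in place of an average. That multiplies the last term of \eqref{eq:main-risk} by $n_v$. The conclusion is unaffected, since $\min\{C,n_v\epsilon_2^2/(4C)\}\le\sqrt{n_v}\,\epsilon_2/2$.
\end{remark}

\begin{remark}[On general convex losses]
For other losses the training gradient may branch at every example, and $K$ can be large. Proposition \ref{prop:ula} still shows that $N=\tilde O(\sqrt d)$ steps give any fixed accuracy for a smooth strongly convex objective. So when $\Delta$ and $\Lambda$ are polynomial in $d$ and $n$, bound \eqref{eq:pdim2} gives $\Pdim(\mcL_v)=\tilde O(dh)$. This is the order that \citet{grrp} announce for regression with a convex loss.
\end{remark}

\section{Discussion and Future Work}
The guarantee for LGD rests on two facts: a contraction keeps the iterates near an exactly stationary chain, and a short piecewise rational computation has few sign patterns. We have treated regression only. Proposition \ref{prop:ula} applies equally to class probabilities, but we do not claim the classification rates in Theorems 5.5 and 5.6 of \citet{grrp}, which rely on the count discussed in Appendix \ref{sec:lower}. It would be useful to know whether the factor $N^2$ in \eqref{eq:pdim2} can be made nearly linear.

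\appendix

\section{Convergence Guarantees on Langevin Algorithms}\label{sec:ula}
We keep the notation of Proposition \ref{prop:ula}. The following lemma says that an implicit Langevin step, perturbed by a small centred error, preserves $\pi$ exactly.

\begin{lemma}\label{lem:step}
Let $z\sim\pi$. There are $z'\sim\pi$ and a standard Gaussian $\xi$ independent of $z$ such that
\[
z'+\eta\nabla U(z')=z+\sqrt{2\eta}\,\xi+e,\qquad \E[e\mid z]=0,\qquad \E\|e\|^2\le4\beta^2\eta^3d .
\]
\end{lemma}
\begin{proof}
Let $v=z+\sqrt\eta\,\xi'$, where $\xi'$ is an independent standard Gaussian. Given $(z,v)$, draw $z'$ afresh from the conditional law of $z$ given $v$. Then $(z',v)$ has the same law as $(z,v)$. In particular, $z'\sim\pi$ and $\LL{z'-v}=\sqrt{\eta d}$.

Given $(z,v)$, the vector $u=(z'-v)/\sqrt\eta$ has density proportional to $e^{-V}$, where $V(u)=\frac12\|u\|^2+U(v+\sqrt\eta\,u)$. Put
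\[
s=\nabla V(u)=u+\sqrt\eta\,\nabla U(z'),\qquad \bar u=u-\E[u\mid v].
\]
Integration by parts gives $\E[s\mid z,v]=0$, so $s-\bar u=\sqrt\eta\,\big(\nabla U(z')-\E[\nabla U(z')\mid v]\big)$. A conditional mean minimizes squared error, hence
\[
\LL{s-\bar u}\le\sqrt\eta\,\LL{\nabla U(z')-\nabla U(v)}\le\beta\eta\sqrt d .
\]
Apply Theorem \ref{thm:gauss}(b) to the conditional law of $\bar u$, whose potential is a translate of $V$ and has gradient $s$ at $\bar u$. This gives a vector $\xi''$ that is standard Gaussian given $(z,v)$, with $\LL{\bar u-\xi''}\le\LL{s-\bar u}$. (The couplings can be chosen measurably in $v$; see \citealp[Corollary 5.22]{villani09}.) Thus $\LL{s-\xi''}\le2\beta\eta\sqrt d$, and
\[
z'+\eta\nabla U(z')=v+\sqrt\eta\,s=z+\sqrt\eta\,(\xi'+\xi'')+\sqrt\eta\,(s-\xi'').
\]
Since $z,\xi',\xi''$ are independent, we may take $\xi=(\xi'+\xi'')/\sqrt2$ and $e=\sqrt\eta\,(s-\xi'')$.
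\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ula}]
Let $\rho=1-\alpha\eta$. The map $G(w)=w-\eta\nabla U(w)$ is $\rho$-Lipschitz, because its Jacobian is symmetric and lies between $0$ and $\rho I$ almost everywhere.

(a) For $z\sim\pi$, strong convexity and integration by parts give $\alpha\E\|z-z^*\|^2\le\E\langle\nabla U(z),z-z^*\rangle=d$. Hence $\LL{z-z^*}\le\sigma$ and $\LL{\nabla U(z)}\le\beta\sigma$.

Start from $z_0\sim\pi$. Given the past, draw $(z_{k+1},\xi_k,e_k)$ from the law of $(z',\xi,e)$ given $z=z_k$ in Lemma \ref{lem:step}. Then every $z_k$ has law $\pi$, each $e_k$ is centred given the past, and the $\xi_k$ are independent standard Gaussians. Use them to drive ULA, and put $a_k=z_k+\eta\nabla U(z_k)$. Then
\[
w_{k+1}-a_{k+1}=G(w_k)-z_k-e_k,
\qquad
\LL{G(a_k)-z_k}=\eta\LL{\nabla U(z_k)-\nabla U(a_k)}\le\eta^2\beta^2\sigma .
\]
The error $e_k$ is orthogonal in $L^2$ to $G(w_k)-z_k$. So $A_k=\LL{w_k-a_k}$ satisfies
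\[
A_{k+1}^2\le(\rho A_k+\eta^2\beta^2\sigma)^2+4\beta^2\eta^3d\le\rho A_k^2+5\kappa^2\beta^2\eta^3d,
\]
where we used $(\rho x+y)^2\le\rho x^2+y^2/(1-\rho)$. Summing the geometric series gives $A_k^2\le\rho^kA_0^2+5(\kappa\beta\sigma\eta)^2$. Also $\LL{a_k-z_k}\le\beta\sigma\eta\le\sigma$, so $A_0\le\|w_0-z^*\|+2\sigma$ and
\[
\LL{w_k-z_k}\le e^{-\alpha\eta k/2}(\|w_0-z^*\|+2\sigma)+4\kappa\beta\sigma\eta .
\]
Since $|\E g(w_k)-\pi(g)|\le L\LL{w_k-z_k}$, averaging over $B<k\le B+b$ proves (a).

(b) Run ULA from $w_0$ with two noise sequences $\xi$ and $\tilde\xi$, and let $t_k$ be the distance between the $k$th iterates. Then $t_0=0$ and $t_{k+1}\le\rho t_k+\sqrt{2\eta}\,\|\xi_k-\tilde\xi_k\|$. So the vector $t=(t_1,\dots,t_{B+b})$ satisfies $\|t\|\le\rho\|t\|+\sqrt{2\eta}\,\|\xi-\tilde\xi\|$, that is, $\|t\|\le\alpha^{-1}\sqrt{2/\eta}\,\|\xi-\tilde\xi\|$. By Cauchy--Schwarz, the two averages differ by at most $L\|t\|/\sqrt b$.
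\end{proof}

\section{Pseudo-Dimension Lower Bound for Branching Updates}\label{sec:lower}
This appendix is not used in the proof of Theorem \ref{thm:main}. It explains why \eqref{eq:pdim1} contains the term $hN\log K$. Theorem 5.1 of \citet{grrp} adds the predicate complexities of successive updates. However, a later predicate is a different function of $\phi$ for each sequence of earlier branches. When $h$, $n$, $n_v$ and all degrees are bounded and only $r$ branches, with predicate complexity $\Lambda_R$, their bound reads $O(N+\log\Lambda_R)$. The following example with $q=N$ contradicts it. It uses the standard bit extraction idea, as in \citet{bmm98}. Its $r$ is discontinuous, which the statement of that theorem allows.

\begin{proposition}
For $q\ge1$ and $N\ge3$, let $d=h=n=n_v=b=1$, $B=N-1$ and $f(x;w)=xw$, with squared loss. There is an $r$ of degree $2$ and predicate complexity $2^q$ for which $\Pdim(\mcL_v)\ge q(N-2)$.
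\end{proposition}
\begin{proof}
Let $F(w;\theta)=-\theta w$ for $w<0$. For $0\le w<1$, let $F(w;\theta)$ be the fractional part $\{2^qw\}$, and extend its last linear piece to $w\ge1$. Put $r=w-F$. Take training input $0$, validation example $(1,0)$, $\eta=1$ and $\theta\in[0,1)$. Then $w_{k+1}=F(w_k;\theta)+\sqrt2\,\xi_k$, and the validation loss is $w_N^2$.

Fix $0\le i<q$ and $0\le j\le N-3$. Since $F(0;\theta)=0$, a noise sequence with one nonzero entry makes $w_{N-2-j}=-2^{i-q}$. The next iterate is $2^{i-q}\theta$, and so $w_N=\{2^{i+qj}\theta\}$. The loss is at least $1/4$ exactly when binary digit number $i+qj+1$ of $\theta$ equals $1$. These digits can be chosen freely, so the $q(N-2)$ noise sequences are shattered.
\end{proof}

\end{document}
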